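# Early and asymptotic constraints on LiGME without consistency or qualification conditions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yata and Yamada showed that their EA-type algorithm converges to a global minimizer of the constrained LiGME model, assuming that the early and asymptotic constraints are consistent and that the iteration has a fixed point. We analyze the same algorithm, with the same step sizes, without these two assumptions. The estimates always minimize, in the limit, the violation of the asymptotic constraints over the early constraint set. Either they diverge in norm, or they are bounded and approach the global minimizers of the cost among the points of least violation. In the second case, the excess squared violation of the last iterate is $O(1/k)$, and this exponent is optimal. Under a simple recession condition, the second case occurs exactly when the least violation is attained. For polyhedral models, convergence is linear whether or not the constraints are consistent. The main theorem also covers non-quadratic data fidelities.

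## 1. Introduction

This paper concerns the estimation model

$$
\underset{x\in C_0,\ \mathfrak Cx\in\Delta}{\text{minimize}}\quad J(x):=F(x)+\mu\,\Psi_B(Lx). \tag{1.1}
$$

Here $F$ is a data fidelity such as $\frac12\|y-A\cdot\|^2$, $\Psi_B$ is the generalized Moreau enhancement of a convex function $\Psi$, $L$ and $\mathfrak C$ are linear, and $C_0$ and $\Delta$ are closed convex sets (see Section 2.2). The regularizer is that of the LiGME model [2], which extends the GMC penalty [3]. It is nonconvex, but a suitable $B$ keeps $J$ convex.

Building on [4, 5], Yata and Yamada [1] gave an algorithm whose iterates all satisfy the *early* constraint $x\in C_0$ and whose limit satisfies the *asymptotic* constraint $\mathfrak Cx\in\Delta$. Their convergence theorem [1, Theorem 3.1] requires $C_0\cap\mathfrak C^{-1}(\Delta)\ne\emptyset$. It also requires assumptions that provide a fixed point of the iteration, that is, a minimizer together with Lagrange multipliers. The later extension to non-quadratic fidelities [6] likewise assumes consistency and rests on a fixed point.

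Constraints built from imprecise prior knowledge may conflict, and checking whether they do is itself a split feasibility problem. The established remedy is to keep $C_0$ as a hard constraint and to satisfy the others in the least squares sense [7, 8]. For curved sets, the resulting two-level problem often has no multipliers, because the sets only touch after the gap between them is closed.

The closest results for inconsistent problems concern other algorithms.

- Andrews, Carpentier and Taylor [9] show that the augmented Lagrangian method solves the closest feasible problem without multipliers, with an $O(1/k)$ excess squared violation. That method solves a subproblem at each step, and the analysis uses its equivalence to a proximal method on the dual function.
- Bauschke and Moursi [10] prove convergence of the Douglas–Rachford shadow sequence when the shifted problem has a primal-dual solution.
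- For the primal-dual hybrid gradient method, infeasible linear programs are treated in [11, 12]. The displacement vector, quadratic programs and ellipsoid separation are treated in [13].

We show that the inner-loop free algorithm of [1] needs neither consistency nor multipliers (Theorem 3.1). Theorem 3.2 adds convergence to a single point and further rates, and it contains [1, Theorem 3.1] as a special case. In place of a fixed point, the proof of Theorem 3.1 uses the growth of the Lagrangian along the iterates (Lemma 3.2). Section 4 applies the results to fused lasso models and shows that the conclusions of Theorem 3.1 are sharp.

## 2. Preliminaries

### 2.1. Notation

All spaces are finite dimensional real Hilbert spaces. The symbols $\Gamma_0$, $\partial$, $\operatorname{Prox}$, $P_C$, $\iota_C$ and $N_C$ (normal cone) have their usual meanings [14]. For $M\succeq0$, we write $\|x\|_M^2:=\langle x,Mx\rangle$. The recession cone of a set $C$ is $\operatorname{rec}C$, and the recession function of $f\in\Gamma_0$ is $\operatorname{rec}f$. For any sequence, $\dot s_k:=s_k-s_{k-1}$. Constants may depend on the data and the initial point, but not on iteration counters.

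**Fact 2.1.**

(a) ([15, Corollary 2.3]). If $T$ is averaged nonexpansive, then $T^{k+1}h-T^kh$ converges for every $h$, even if $T$ has no fixed point.

(b) (Baillon–Haddad). Let $E$ be convex and differentiable, and let $\frac12\|\cdot\|_M^2-E$ be convex. Then $\nabla E$ is Lipschitz and, for all $h,h',s$,
$$\langle\nabla E(h)-\nabla E(h'),h-h'+s\rangle\ge-\tfrac14\|s\|_M^2.$$
This follows from [14, Theorem 18.15] in the metric $M+\varepsilon\operatorname{Id}$, Young's inequality, and $\varepsilon\downarrow0$.

(c) ([16, Chapter 3]). If $f\in\Gamma_0$, $t_k\to\infty$ and $s_k/t_k\to q$, then $\liminf f(s_k)/t_k\ge\operatorname{rec}f(q)>-\infty$. If $f$ is coercive, then $f-c\|\cdot\|$ is bounded below for some $c>0$.

### 2.2. The model and its overall convexity condition

Let $L:\mathcal X\to\mathcal Z$, $\mathfrak C:\mathcal X\to\mathfrak Z$ and $B:\mathcal Z\to\widetilde{\mathcal Z}$ be linear, and put $Q:=B^*B$. Let $\mu>0$, and let $C_0\subset\mathcal X$ and $\Delta\subset\mathfrak Z$ be nonempty, closed and convex. For a coercive $\Psi\in\Gamma_0(\mathcal Z)$, define
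$$\Psi_B:=\Psi-\min_v\big[\Psi(v)+\tfrac12\|\cdot-v\|_Q^2\big]\ \ge0 .$$
We assume the following throughout.

- **(A1)** $F:\mathcal X\to\mathbb R$ is differentiable and bounded below, and $\frac12\|\cdot\|_\Lambda^2-F$ is convex for some $\Lambda\succeq0$.
- **(A2)** (Overall convexity [2, 6]). The function $\mathfrak d:=F-\frac\mu2\|L\cdot\|_Q^2$ is convex.

**Example 2.1** (The model of [1]). Take $F=\frac12\|y-A\cdot\|^2$, $\Lambda=A^*A$, and
$$\Psi=\textstyle\bigoplus_i\mu_i\Psi^{\langle i\rangle},\quad B=\operatorname{diag}(\sqrt{\mu_i}B^{\langle i\rangle}),\quad L=(\mathfrak L_i)_i,\quad \mathfrak C=(\mathfrak C_j)_j,\quad \Delta=\prod_jC_j .$$
Then (A1) holds, and (A2) is the overall convexity condition of [1].

### 2.3. The EA-type algorithm

Put $Kx:=(Lx,\mathfrak Cx)$ and $G:=\Psi\oplus\iota_\Delta$.

**Algorithm 1.** Choose $\sigma,\tau>0$ and $\kappa>1$ with
$$\sigma\operatorname{Id}-\tfrac\kappa2\Lambda-\mu K^*K\succ0,\qquad \tau\ge\mu\big(\tfrac\kappa2+\tfrac2\kappa\big)\|B\|_{\rm op}^2. \tag{2.1}$$
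Start from any $h_0=(x_0,v_0,u_0)$ with $x_0\in C_0$. Define $h_k=(x_k,v_k,u_k)=:Th_{k-1}$ by
$$
\begin{aligned}
x_k&=P_{C_0}\big[x_{k-1}-\tfrac1\sigma\big(\nabla\mathfrak d(x_{k-1})+\mu L^*Qv_{k-1}+\mu K^*u_{k-1}\big)\big],\\
v_k&=\operatorname{Prox}_{\frac\mu\tau\Psi}\big[v_{k-1}+\tfrac\mu\tau Q\big(L(2x_k-x_{k-1})-v_{k-1}\big)\big],\\
p_k&=\operatorname{Prox}_G\big[u_{k-1}+K(2x_k-x_{k-1})\big],\\
u_k&=u_{k-1}+K(2x_k-x_{k-1})-p_k .
\end{aligned}
$$

We write $u_k=(w_k,z_k)$ and $p_k=(p_k',p_k'')$ in $\mathcal Z\times\mathfrak Z$. In Example 2.1, this is exactly [1, Algorithm 1], including its step size rule. For $B=0$, the $(x,u)$ part is the method of Condat and Vũ [17, 18].

Dividing $F,\Lambda,\sigma,\tau$ by $\mu$ changes neither the iterates nor the minimizers. **We therefore take $\mu=1$ from now on.** Set
$$
\mathfrak P:=\begin{bmatrix}\sigma\operatorname{Id}&-L^*Q&-K^*\\-QL&\tau\operatorname{Id}&0\\-K&0&\operatorname{Id}\end{bmatrix},\qquad E(x,v,u):=\mathfrak d(x)+\tfrac12\|v\|_Q^2 .
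$$
The next proposition follows the averagedness argument of [2, 4].

**Proposition 2.1.** We have $\mathfrak P\succ0$, and there is a Hilbert norm $\|\cdot\|_\circ$ such that
$$\|(x,v,u)\|_{\mathfrak P}^2=\|(x,v)\|_\circ^2+\|u-Kx\|^2. \tag{2.2}$$
Moreover, $d:=h-h'$ and $d^+:=Th-Th'$ satisfy
$$\langle\nabla E(h)-\nabla E(h'),d^+\rangle\le\langle\mathfrak P(d-d^+),d^+\rangle, \tag{2.3}$$
$$\|d^+\|_{\mathfrak P}^2+(1-\tfrac1\kappa)\|d^+-d\|_{\mathfrak P}^2\le\|d\|_{\mathfrak P}^2 . \tag{2.4}$$
In particular, $T$ is averaged nonexpansive for $\|\cdot\|_{\mathfrak P}$.

*Proof.* Let $M:=\operatorname{diag}(\Lambda-L^*QL,Q,0)$. By (A1) and (A2), $M\succeq0$ and Fact 2.1(b) applies to $E$. Expanding gives
$$
\begin{aligned}
\langle h,(\mathfrak P-\tfrac\kappa2M)h\rangle={}&\langle x,(\sigma\operatorname{Id}-\tfrac\kappa2\Lambda-K^*K)x\rangle+\tfrac\kappa2\|Lx-\tfrac2\kappa v\|_Q^2\\
&+\big(\tau\|v\|^2-(\tfrac\kappa2+\tfrac2\kappa)\|v\|_Q^2\big)+\|u-Kx\|^2 .
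\end{aligned}
$$
Each term is nonnegative by (2.1), so $\mathfrak P\succeq\frac\kappa2M$. If $\langle h,\mathfrak Ph\rangle=0$, this identity gives $x=0$ and $u=0$, and then $\tau\|v\|^2=0$. Hence $\mathfrak P\succ0$, and (2.2) follows by completing the square in $u$.

Algorithm 1 says that $\mathfrak P(h-Th)-\nabla E(h)\in\mathcal G(Th)$ for the monotone operator
$$\mathcal G(x,v,u):=(N_{C_0}(x)+L^*Qv+K^*u)\times(\partial\Psi(v)-QLx)\times(\partial G^*(u)-Kx).$$
This gives (2.3). Its left side is at least $-\frac14\|d^+-d\|_M^2\ge-\frac1{2\kappa}\|d^+-d\|_{\mathfrak P}^2$, which gives (2.4). ∎

## 3. EA-type algorithm under possibly inconsistent constraints

### 3.1. Problem and main results

**Problem 3.1** (LiGME over the points of least violation). In the setting of Section 2.2, let
$$\Phi(x):=\operatorname{dist}(\mathfrak Cx,\Delta)^2,\qquad\Phi_\star:=\inf_{C_0}\Phi,\qquad\Omega:=\{x\in C_0\mid\Phi(x)=\Phi_\star\}.$$
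Assume

- **(A3)** $L(C_0)\subset\operatorname{dom}\Psi$, or $L(\Omega)\cap\operatorname{dom}\Psi\neq\emptyset$.

Find a point of $\mathcal S:=\operatorname{argmin}_\Omega J$. We write $J_\star:=\inf_\Omega J$.

Condition (A3) is automatic when $\Psi$ is finite, as in [1, Problem 2.1]. The sets $\Omega$ and $\mathcal S$ may be empty. If the constraints are consistent, then $\Omega$ is the feasible set of (1.1) and $\mathcal S$ is its solution set. Define the cone
$$\mathcal R:=\{q\in\operatorname{rec}C_0\mid \operatorname{rec}F(q)\le0,\ Lq=0,\ \mathfrak Cq\in\operatorname{rec}\Delta\}.$$
For least squares, $\operatorname{rec}F(q)\le0$ means $Aq=0$.

**Theorem 3.1.** Apply Algorithm 1 to Problem 3.1.

(a) We have $x_k\in C_0$ for all $k$, and $\Phi(x_k)\to\Phi_\star$.

(b) Exactly one of the following holds.

- (I) $\|x_k\|\to\infty$.
- (II) The sequence $(x_k)$ is bounded, $\mathcal S\ne\emptyset$, all cluster points of $(x_k)$ lie in $\mathcal S$, and
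$$\operatorname{dist}(x_k,\mathcal S)\to0,\qquad\Phi(x_k)-\Phi_\star+\|x_k-x_{k-1}\|^2=O(1/k).$$

(c) If $\mathcal R$ is a linear subspace, then (II) holds if and only if $\Omega\ne\emptyset$.

**Remark 3.1** (The recession condition). We have $\mathcal R=\{0\}$ in each of these cases:

- $C_0$ is bounded;
- $F=\frac12\|y-A\cdot\|^2$ and $\ker A\cap\ker L=\{0\}$;
- $\mathcal S$ is nonempty and bounded, because $\mathcal S+\mathcal R\subset\mathcal S$.

If $A^*A-L^*QL\succ0$ in Example 2.1, then $\mathcal R=\{0\}$ and $J$ is strictly convex. In that case $x_k$ converges to the unique solution whenever $\Omega\neq\emptyset$.

The second theorem uses the *gap vector*
$$g:=P_{\mathcal D}(0),\qquad\mathcal D:=\overline{K(C_0)-\operatorname{dom}G}.$$

**Theorem 3.2.** Apply Algorithm 1 to Problem 3.1.

(a) (Multipliers). The sequence $(x_k)$ converges to a point of $\mathcal S$ if some $(\bar x,\bar v,\bar u)$ satisfies
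$$-\nabla\mathfrak d(\bar x)-L^*Q\bar v-K^*\bar u\in N_{C_0}(\bar x),\quad Q(L\bar x-\bar v)\in\partial\Psi(\bar v),\quad\bar u\in\partial G(K\bar x-g). \tag{3.1}$$

(b) (Polyhedral models). Let $F$ be quadratic, and let $\Psi$, $C_0$ and $\Delta$ be polyhedral. Then $\|x_k-x_\infty\|=O(\varrho^k)$ for some $x_\infty\in\mathcal S$ and $\varrho\in(0,1)$.

(c) (Cost values). Suppose that (II) holds, that $\Psi$ is finite, and that $\operatorname{dist}(x_k,\Omega)=O((\Phi(x_k)-\Phi_\star)^\gamma)$ for some $\gamma\in(0,\frac12]$. Then $|J(x_k)-J_\star|=O(k^{-\gamma/2})$. Such a $\gamma$ exists whenever $C_0$ and $\Delta$ are semialgebraic.

For consistent constraints, $g=0$ and (3.1) describes $\operatorname{Fix}T$. Thus Theorem 3.2(a) contains [1, Theorem 3.1].

### 3.2. Basic relations

Define
$$\phi(x,v):=F(x)-\tfrac12\|Lx-v\|_Q^2-\Psi(v)=\mathfrak d(x)+\langle QLx,v\rangle-\tfrac12\|v\|_Q^2-\Psi(v).$$
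This function is convex in $x$ and concave in $v$, and $J(x)=\max_v\phi(x,v)+\Psi(Lx)$.

The second component of any element of $\mathcal D$ has squared norm at least $\Phi_\star$. For $x\in C_0\cap\operatorname{dom}J$, the set $\mathcal D$ contains $(0,\mathfrak Cx-P_\Delta\mathfrak Cx)$, whose squared norm is $\Phi(x)$. By (A3), it follows that $\|g\|^2=\Phi_\star$ and that the first component of $g$ vanishes. By uniqueness of the projection, a point $x\in C_0$ satisfies $Kx-g\in\operatorname{dom}G$ exactly when $x\in\Omega\cap\operatorname{dom}J$. Hence
$$\max_v\phi(x,v)+G(Kx-g)=J(x)+\iota_\Omega(x)\qquad(x\in C_0). \tag{3.2}$$
The projection inequality for $g$ reads
$$\langle g,Kx-p-g\rangle\ge0\qquad(x\in C_0,\ p\in\operatorname{dom}G). \tag{3.3}$$
Taking $p=K\bar x-g$ shows that each $\bar x\in\Omega\cap\operatorname{dom}J$ minimizes $\langle g,K\cdot\rangle$ over $C_0$.

For $k\ge1$, put
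$$r_k:=Kx_k-p_k=\dot u_k-K\dot x_k,\qquad\beta_k:=\langle g,r_k-g\rangle,\qquad\alpha_k:=\langle g,Kx_k\rangle-\inf_{C_0}\langle g,K\cdot\rangle .$$
Taking $p=p_k$ in (3.3) gives $0\le\alpha_k\le\beta_k$. By (2.2),
$$e_k:=\|\dot h_k\|_{\mathfrak P}^2-\|g\|^2=\|(\dot x_k,\dot v_k)\|_\circ^2+\|r_k-g\|^2+2\beta_k\ \ge0. \tag{3.4}$$
Since $\Phi(x_k)\le\|r_k\|^2$, and by (2.4),
$$\Phi(x_k)-\Phi_\star\le e_k,\qquad e_{k+1}+(1-\tfrac1\kappa)\|\dot h_{k+1}-\dot h_k\|_{\mathfrak P}^2\le e_k. \tag{3.5}$$

Let $\delta:=(0,0,g)$ and $m_k:=\nabla E(h_k)-\nabla E(h_{k-1})$. Define $a_k$ and $b_k$ by
$$(a_k,b_k,r_k-g):=\mathfrak P(\dot h_k-\delta)-m_k .$$
In particular, $b_k=(\tau\operatorname{Id}-Q)\dot v_k-QL\dot x_k$, where $\tau\operatorname{Id}-Q\succeq\frac\tau2\operatorname{Id}$ by (2.1). Since $\nabla\mathfrak d$ is Lipschitz, (3.4) gives
$$\|\dot h_k-\delta\|+\|a_k\|+\|b_k\|+\|r_k-g\|=O(\sqrt{e_k}). \tag{3.6}$$

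The update of $x_k$ means that
$$n_k:=-\sigma\dot x_k-\nabla\mathfrak d(x_{k-1})-L^*Qv_{k-1}-K^*u_{k-1}\in N_{C_0}(x_k), \tag{3.7}$$
and we have $\nabla_x\phi(x_k,v_k)+n_k=-a_k-K^*(u_k-g)$. The other updates give $Q(Lx_k-v_k)-b_k\in\partial\Psi(v_k)$ and $u_k\in\partial G(p_k)$. Therefore, for $x\in C_0$, $v\in\operatorname{dom}\Psi$ and $p\in\operatorname{dom}G$,
$$\phi(x_k,v_k)\le\phi(x,v_k)+\langle a_k+K^*(u_k-g),x-x_k\rangle, \tag{X}$$
$$\phi(x_k,v)\le\phi(x_k,v_k)+\langle b_k,v-v_k\rangle, \tag{V}$$
$$G(p_k)\le G(p)+\langle u_k,p_k-p\rangle. \tag{U}$$

We first identify the limit of the increments. Counterparts for other splitting methods appear in [10, 13].

**Lemma 3.1.** We have $\dot h_k\to\delta$, and hence $e_k\to0$.

*Proof.* By Fact 2.1(a), $\dot h_k$ converges to some $\hat h=(\hat x,\hat v,\hat u)$. Thus $h_k/k\to\hat h$, $r_k\to\hat r:=\hat u-K\hat x\in\mathcal D$, and $p_k/k\to K\hat x$. The sequence $(m_k)$ is bounded, and (2.3) gives
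$$\langle m_k,\dot h_{k+1}\rangle\le\langle\mathfrak P(\dot h_k-\dot h_{k+1}),\dot h_{k+1}\rangle\to0.$$
So $\limsup\langle m_k,\hat h\rangle\le0$.

Adding (X), (V) and (U) yields
$$\phi(x_k,v)+G(p_k)-\phi(x,v_k)-G(p)\le\langle\mathfrak P\dot h_k-m_k,(x,v,0)-h_k\rangle+\langle u_k,Kx-p\rangle .$$
Both $G(p_k)$ and $-\phi(x,v_k)$ are bounded below. Dividing by $k$ and using Fact 2.1(c), we get
$$\operatorname{rec}\mathfrak d(\hat x)+\langle QL\hat x,v\rangle+\|\hat h\|_{\mathfrak P}^2\le\langle\hat u,Kx-p\rangle .$$
Take $v=p_n'$ and let $n\to\infty$. Since $p'_n/n\to L\hat x$, this forces $QL\hat x=0$. Then $\mathfrak d(t\hat x)=F(t\hat x)$ is bounded below in $t$, so $\operatorname{rec}\mathfrak d(\hat x)\ge0$. Consequently,
$$\|(\hat x,\hat v)\|_\circ^2+\|\hat r\|^2\le\langle\hat r+K\hat x,\rho\rangle\qquad(\rho\in\mathcal D).$$
The point $\rho=\lim(Kx_{n-1}-p_n)=\hat r-K\hat x$ lies in $\mathcal D$ and makes the right side at most $\|\hat r\|^2$. Hence $\hat x=0$, $\hat v=0$ and $\hat u=\hat r$. The inequality now says that $\hat r=P_{\mathcal D}(0)=g$. ∎

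### 3.3. The Lagrangian along the iterates

Let $W:=(\tau\operatorname{Id}-Q)^{1/2}$, and define
$$
\begin{aligned}
\ell_k&:=\phi(x_k,v_k)+G(p_k)+\langle u_k,r_k-g\rangle-\alpha_k,\\
f_k&:=\phi(x_k,v_k)+G(p_k)-\langle b_k,v_k\rangle,\\
\lambda_k&:=\big(Wv_k-W^{-1}QLx_k,\ u_k-Kx_k-kg\big).
\end{aligned}
$$
Here $\ell_k$ is a shifted Lagrangian value, $f_k$ stands in for the cost, and $\lambda_k$ is the dual variable with its drift removed. By (V),
$$f_k\ge\phi(x_k,v)+G(p_k)-\langle b_k,v\rangle\qquad(v\in\operatorname{dom}\Psi). \tag{3.8}$$

**Lemma 3.2.** We have $\|\dot\lambda_k\|=O(\sqrt{e_k})$. There is a constant $c_1$ such that, for all $k,m\ge1$ and $\bar x\in\Omega\cap\operatorname{dom}J$,
$$f_k+\langle\dot\lambda_k,\lambda_k\rangle-c_1\sqrt{e_k}\,\|x_k\|\ \le\ \ell_k\ \le\ J(\bar x)+c_1\sqrt{e_k}\,\|x_k-\bar x\|, \tag{3.9}$$
$$m\,e_{2m}\le c_1\Big[\,|\ell_{2m}-\ell_m|+e_m+\Big(e_m\sum_{k=m}^{2m}\|x_k\|^2\Big)^{1/2}\Big]. \tag{3.10}$$

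*Proof.* We have $\dot\lambda_k=(W^{-1}b_k,r_k-g)$, so the first claim follows from (3.6). Expanding $\langle\dot\lambda_k,\lambda_k\rangle$ gives
$$\ell_k=f_k+\langle\dot\lambda_k,\lambda_k\rangle+(k\beta_k-\alpha_k)+\langle W^{-2}b_k,QLx_k\rangle+\langle r_k-g,Kx_k\rangle .$$
Since $k\beta_k\ge\alpha_k$, the lower bound in (3.9) follows. Adding (X) and (U) with $x=\bar x$ and $p=K\bar x-g$ gives $\ell_k\le J(\bar x)+\langle a_k,\bar x-x_k\rangle$. This proves the upper bound.

For $k\ge2$, add the following three inequalities: (X) at step $k-1$ with $x=x_k$, (V) at step $k$ with $v=v_{k-1}$, and (U) at step $k-1$ with $p=p_k$. The result is
$$
\begin{aligned}
&\phi(x_k,v_k)+G(p_k)-\phi(x_{k-1},v_{k-1})-G(p_{k-1})\\
&\qquad\ge\langle b_k,\dot v_k\rangle-\langle a_{k-1},\dot x_k\rangle-\langle u_{k-1},\dot r_k\rangle+\dot\alpha_k .
\end{aligned}
$$
Equivalently,
$$\dot\ell_k\ge\langle b_k,\dot v_k\rangle+\langle\dot u_k,r_k-g\rangle-\langle a_{k-1},\dot x_k\rangle.$$
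Insert the formula for $b_k$ and $\dot u_k=r_k+K\dot x_k$. By (3.6) and $e_k\le e_{k-1}$,
$$\dot\ell_k\ge\tfrac\tau2\|\dot v_k\|^2+\|r_k-g\|^2+\beta_k-O\big(\sqrt{e_{k-1}}\,\|\dot x_k\|\big).$$
By (3.4) and Young's inequality, there are $c,c'>0$ such that
$$\dot\ell_k\ge c\,(2e_k-e_{k-1})-c'\|\dot x_k\|^2.$$
Summing over $m<k\le2m$ and using the monotonicity of $(e_k)$, we obtain
$$c\,m\,e_{2m}\le\ell_{2m}-\ell_m+c\,e_m+c'\sum_{k=m+1}^{2m}\|\dot x_k\|^2 .$$
Summation by parts gives
$$\sum_{k=m+1}^{2m}\|\dot x_k\|^2=\langle\dot x_{2m},x_{2m}\rangle-\langle\dot x_{m+1},x_m\rangle-\sum_{k=m+1}^{2m-1}\langle\dot x_{k+1}-\dot x_k,x_k\rangle .$$
By (3.5) and (3.6),
$$\|\dot x_{2m}\|^2+\|\dot x_{m+1}\|^2+\sum_{k>m}\|\dot x_{k+1}-\dot x_k\|^2=O(e_m).$$
The Cauchy–Schwarz inequality now yields (3.10). ∎

The cost need not be coercive. The next lemma shows that $f_k$ is nevertheless coercive along the iterates.

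**Lemma 3.3.** Suppose that $\|x_k\|\not\to\infty$, or that $\mathcal R$ is a subspace. Then there are $c,c'>0$ such that $f_k\ge c\|x_k\|-c'$ for all $k\ge1$.

*Proof.* Otherwise there are indices $k_n\to\infty$ with $f_{k_n}<\|x_{k_n}\|/n-n$. Fix $v^\circ\in\operatorname{dom}\Psi$. By (3.8) with $v=v^\circ$, $f_k$ is bounded below along any bounded subsequence of $(x_k)$. Hence, along some subsequence,
$$\|x_k\|\to\infty,\qquad x_k/\|x_k\|\to q,\qquad\limsup f_k/\|x_k\|\le0 .$$
Since $(r_k)$ is bounded, $p_k/\|x_k\|\to Kq$. Thus $q\in\operatorname{rec}C_0$ and $\mathfrak Cq\in\operatorname{rec}\Delta$.

Fix $\theta\in(0,\frac12)$ and take $v=(1-\theta)p_k'+\theta v^\circ$. Then $Lx_k-v=\theta Lx_k+O(1)$, so
$$\tfrac12\|Lx_k-v\|_Q^2\le\theta^2\|Lx_k\|_Q^2+O(1)=2\theta^2(F-\mathfrak d)(x_k)+O(1).$$
By (3.8), the convexity of $\Psi$, and $b_k\to0$,
$$f_k\ge(1-2\theta^2)F(x_k)+2\theta^2\mathfrak d(x_k)+\theta\Psi(p_k')-o(\|x_k\|).$$
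Divide by $\|x_k\|$ and use Fact 2.1(c). For some $c_0>0$ independent of $\theta$,
$$(1-2\theta^2)\operatorname{rec}F(q)+c_0\theta\|Lq\|\le2\theta^2\|\nabla\mathfrak d(0)\|.$$
Since $F$ is bounded below, $\operatorname{rec}F\ge0$. Letting $\theta\downarrow0$ gives $\operatorname{rec}F(q)=0$ and $Lq=0$. Hence $q\in\mathcal R$.

For any $q'\in\mathcal R$ and $k\ge2$, (3.7) and $z_{k-1}\in N_\Delta(p_{k-1}'')$ give
$$\sigma\langle\dot x_k,q'\rangle=-\langle n_k,q'\rangle-\langle\nabla F(x_{k-1}),q'\rangle-\langle z_{k-1},\mathfrak Cq'\rangle\ge0 .$$
So $\langle x_k,q\rangle$ is nondecreasing for $k\ge1$. It tends to $\infty$ along the subsequence, and therefore along the whole sequence. This implies $\|x_k\|\to\infty$. By the last display, it also implies $-q\notin\mathcal R$. Both alternatives in the hypothesis thus fail, a contradiction. ∎

### 3.4. Proof of Theorem 3.1

Part (a) follows from the projection step, (3.5) and Lemma 3.1.

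Clearly (II) excludes (I) and implies $\Omega\neq\emptyset$. It therefore suffices to prove (II) in two cases:

- $\|x_k\|\not\to\infty$;
- $\mathcal R$ is a subspace and $\Omega\ne\emptyset$.

In the first case, $(x_k)$ has a cluster point, which lies in $\Omega$ by (a). So in both cases (A3) provides a point $\bar x\in\Omega\cap\operatorname{dom}J$, and Lemma 3.3 applies. Since $J\ge F$, the value $J_\star$ is finite.

*Step 1: bounds on average.* Combine (3.9), Lemma 3.3 and $e_k\to0$. After enlarging the additive constant to cover finitely many indices, we get $c,c'>0$ such that
$$2c\|x_k\|+\langle\dot\lambda_k,\lambda_k\rangle-c'\le\ell_k\le c\|x_k\|+c'\qquad(k\ge1). \tag{3.11}$$
We also have
$$2\langle\dot\lambda_k,\lambda_k\rangle\ge\|\lambda_k\|^2-\|\lambda_{k-1}\|^2. \tag{3.12}$$
Summing the inequality between the outer terms of (3.11) therefore gives
$$\sum_{k=1}^n\|x_k\|=O(n),\qquad\|\lambda_n\|^2=O(n). \tag{3.13}$$

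*Step 2: the rate and boundedness.* Put $\omega_k:=1+\sqrt{ke_k}$. By (3.13), $|\langle\dot\lambda_k,\lambda_k\rangle|=O(\omega_k)$. Then (3.11) gives
$$\|x_k\|+|\ell_k|=O(\omega_k). \tag{3.14}$$
For $m\le k\le2m$, we have $\omega_k\le\sqrt2\,\omega_m$. Bounding one factor $\|x_k\|$ by (3.14) and summing the other by (3.13), we find
$$\sum_{k=m}^{2m}\|x_k\|^2=O(m\,\omega_m).$$
Now (3.10) gives $me_{2m}=O(\omega_m^{3/2})$. Hence, for some constant $c_2$,
$$\omega_{2m}\le c_2\,\omega_m^{3/4}\qquad(m\ge1).$$
By induction, $\omega_{2^j}\le\max\{\omega_1,c_2^4\}$ for all $j$, so $(\omega_k)$ is bounded. Thus $e_k=O(1/k)$, which gives the stated rate by (3.4) and (3.5). By (3.14), $(x_k)$ is bounded.

*Step 3: optimality.* Suppose that $x_k\to x'$ along a subsequence. Then $p_k\to Kx'-g$ along it. Pass to the limit in (3.8), using the lower semicontinuity of $G$, and then maximize over $v$. By (3.2),
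$$\liminf f_k\ge J(x')+\iota_\Omega(x')\ge J_\star\quad\text{along this subsequence.} \tag{3.15}$$
Since $(x_k)$ is bounded, $\liminf f_k\ge J_\star$ holds for the whole sequence. As $\bar x$ in (3.9) is arbitrary,
$$\limsup\big(f_k+\langle\dot\lambda_k,\lambda_k\rangle\big)\le J_\star. \tag{3.16}$$
Hence $\limsup\langle\dot\lambda_k,\lambda_k\rangle\le0$, and (3.12) yields $\|\lambda_k\|=o(\sqrt k)$. By Step 2, $\|\dot\lambda_k\|=O(1/\sqrt k)$, so $\langle\dot\lambda_k,\lambda_k\rangle\to0$. Then (3.16) gives $f_k\to J_\star$, and (3.15) shows that $x'\in\mathcal S$. Boundedness gives $\operatorname{dist}(x_k,\mathcal S)\to0$. ∎

### 3.5. Proof of Theorem 3.2

Put $\tilde h_k:=h_k-k\delta$. The Fejér argument for this sequence in (a) adapts an idea of [10]. The auxiliary operator in (b) is modeled on the linear programming analyses [11, 12].

**(a)** Let $\bar h=(\bar x,\bar v,\bar u)$ satisfy (3.1). By (3.3), $-K^*g\in N_{C_0}(\bar x)$, and $g$ is normal to $\operatorname{dom}G$ at $K\bar x-g$. So $\bar h+t\delta$ satisfies (3.1) for all $t\ge0$. Substitution in Algorithm 1 gives $T^k\bar h=\bar h+k\delta$. By (2.4), $\|\tilde h_k-\bar h\|_{\mathfrak P}$ is nonincreasing. In particular, $(\tilde h_k)$ is bounded and (II) holds.

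The solutions of (3.1) are the saddle points of
$$\phi(x,v)+\langle u,Kx-g\rangle-G^*(u),$$
minimized over $x\in C_0$ and maximized over $(v,u)$. By (3.2), its supremum over $(v,u)$ is $J+\iota_\Omega$. Hence $(x,\bar v,\bar u)$ is a saddle point for every $x\in\mathcal S$.

Let $(x^i,v^i,u^i)$, $i=1,2$, be cluster points of $(\tilde h_k)$, and put $d:=x^1-x^2$. By (II), $x^1,x^2\in\mathcal S$. So both sequences $\|\tilde h_k-(x^i,\bar v,\bar u)\|_{\mathfrak P}^2$ converge. Subtracting them shows that $\langle\mathfrak P\tilde h_k,(d,0,0)\rangle$ converges. Comparing its values at the two cluster points gives
$$\sigma\|d\|^2=\langle L^*Q(v^1-v^2)+K^*(u^1-u^2),d\rangle. \tag{3.17}$$
For $x\in\mathcal S$, (3.7) gives
$$\big\langle\sigma\dot x_{k+1}+\nabla\mathfrak d(x_k)+L^*Qv_k+K^*(u_k-kg),\,x-x_{k+1}\big\rangle\ge k\alpha_{k+1}\ge0 .$$
In the limit, $\langle\nabla\mathfrak d(x^i)+L^*Qv^i+K^*u^i,x-x^i\rangle\ge0$. Add these inequalities for $(i,x)=(1,x^2)$ and $(2,x^1)$. By the monotonicity of $\nabla\mathfrak d$, the right side of (3.17) is nonpositive. Thus $d=0$.

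**(b)** All projections and proximity operators involved are piecewise affine [16, Proposition 12.30]. So $T$ is affine on each of finitely many closed polyhedra that cover the space. The range of $T-\operatorname{Id}$ is therefore closed, and Lemma 3.1 gives a point $\bar h$ with $T\bar h=\bar h+\delta$. The orbit of $\bar h$ has $e_1=0$, so $T^k\bar h=\bar h+k\delta$ by (3.4) and (3.5).

Define $T_k(h):=T(h+k\delta)-(k+1)\delta$, so that $\tilde h_{k+1}=T_k\tilde h_k$. Each $T_k$ satisfies (2.4) and fixes $\bar h$. It thus maps the ball
$$\mathbb B:=\{h\mid\|h-\bar h\|_{\mathfrak P}\le\|h_0-\bar h\|_{\mathfrak P}\}$$
into itself.

Consider the finitely many affine functions that define the polyhedra. Along $h+k\delta$, each of them is either constant in $k$ or tends to $\pm\infty$ uniformly in $h\in\mathbb B$. Hence there is $k_0$ such that, for each $h\in\mathbb B$, all points $h+k\delta$ with $k\ge k_0$ lie in one polyhedron. On this range, $k\mapsto T_k(h)$ is affine and bounded, hence constant. So $\tilde h_{k+1}=U\tilde h_k$ for $k\ge k_0$, where $U:=T_{k_0}$.

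There is $c_3\ge1$ such that $\operatorname{dist}_{\mathfrak P}(h,\operatorname{Fix}U)\le c_3\|h-Uh\|_{\mathfrak P}$ on $\mathbb B$. On the pieces of $U$ that meet $\operatorname{Fix}U$, this is Hoffman's error bound for linear systems [19]. On the other pieces it follows from compactness. By (2.4), the distances $d_k:=\operatorname{dist}_{\mathfrak P}(\tilde h_k,\operatorname{Fix}U)$ satisfy
$$d_{k+1}^2\le\Big(1-\frac{1-1/\kappa}{c_3^2}\Big)d_k^2\qquad(k\ge k_0).$$
Since $\|\tilde h_{k+1}-\tilde h_k\|_{\mathfrak P}\le2d_k$, the sequence $(\tilde h_k)$ converges at a linear rate. By Theorem 3.1(b), $\lim x_k\in\mathcal S$.

**(c)** The function $J$ is finite and convex, hence Lipschitz on bounded sets. So (II) gives $J(x_k)-J_\star\ge-O(k^{-\gamma})$.

In (3.8), let $v$ maximize $\phi(x_k,\cdot)$. These maximizers are bounded because $\Psi$ is coercive. Since $\|Lx_k-p_k'\|\le\|r_k-g\|$, we get $f_k\ge J(x_k)-O(k^{-1/2})$. Then (3.9) with $\bar x\in\mathcal S$ gives
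$$J(x_k)-J_\star+\langle\dot\lambda_k,\lambda_k\rangle\le O(k^{-1/2}).$$
With (3.12) and the lower bound on $J(x_k)$, this yields $\|\lambda_k\|^2=O(k^{1-\gamma})$. Substituting back gives $J(x_k)-J_\star\le O(k^{-\gamma/2})$.

If $C_0$ and $\Delta$ are semialgebraic, then $\operatorname{dist}(\cdot,\Omega)$ and $\Phi-\Phi_\star$ are continuous semialgebraic functions with the same zeros in $C_0$. Intersect $C_0$ with a closed ball containing the iterates. On this set, some power of the first function is at most a constant times the second, by the Łojasiewicz inequality [20, Corollary 2.6.7]. This provides $\gamma$. ∎

## 4. Application to fused lasso models and sharpness

### 4.1. Nonconvexly enhanced fused lasso

The model in [1, Problem 4.2] has a baseline $b$ and synthesis components $d$ as its variables. Its early constraint is $b\in\{\alpha\mathbf 1\mid\alpha\in\mathcal I\}$ for a closed interval $\mathcal I$. Its convex penalties have the form $\iota_{\{0\}}\oplus\|\cdot\|_1$, where the indicator acts on the difference vector $Db$. They are coercive and polyhedral, and (A3) holds because $Db=0$ on $C_0$. Under overall convexity, we obtain two consequences.

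(a) If the asymptotic constraint is polyhedral, as in the experiments of [1], then Algorithm 1 converges linearly by Theorem 3.2(b). This remains true after adding any polyhedral asymptotic constraints, including conflicting ones.

(b) If $\mu_2>0$ and $A\mathbf 1\ne0$, then $\mathcal R=\{0\}$. With arbitrary additional closed convex asymptotic constraints, (II) then holds whenever the least violation is attained.

### 4.2. Sharpness of Theorem 3.1

Let $x=(\xi,\eta,\zeta)\in\mathbb R^3$, and take
$$F(x)=\tfrac12(1-\eta)^2,\quad\Psi=|\cdot|,\quad L=0,\quad B=0,\quad\mathfrak Cx=\zeta,\quad\Delta=\{0\}.$$
Let $C_0=\{\zeta\ge1+\psi(\xi,\eta)\}$, where $\psi\in\Gamma_0(\mathbb R^2)$ has minimum $0$. Then $\Phi_\star=1$ and $g=(0,1)$.

In each example below, $\mathcal S$ is nonempty and $\eta=0$ on $\mathcal S$. If (II) holds, then $\eta_k\to0$. By Lemma 3.1, $\dot x_k\to0$ and $z_k/k\to1$. So (3.7) gives, for large $k$ and some $t_k\sim k$,
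$$\zeta_k=1+\psi(\xi_k,\eta_k),\qquad(-\sigma\dot\xi_k,\ 1+o(1))\in t_k\,\partial\psi(\xi_k,\eta_k). \tag{4.1}$$

**Example 4.1** (The exponent is optimal). Let $\psi=|\eta|^s$ with $s>1$. On $\Omega$, the normals to $C_0$ are vertical, whereas $\nabla F=(0,-1,0)$. So (3.1) has no solution. Still, $\mathcal R$ is the $\xi$-axis, and (II) holds. By (4.1), $\eta_k\sim(sk)^{-1/(s-1)}$, and hence
$$\Phi(x_k)-\Phi_\star\sim2(sk)^{-s/(s-1)}.$$
Since $s$ can be arbitrarily large, no bound $O(k^{-1-\varepsilon})$ with fixed $\varepsilon>0$ holds in general.

**Example 4.2** (The condition on $\mathcal R$ cannot be dropped). Let $\psi=\eta^2/\xi$ for $\xi\ge1$, and $\psi=+\infty$ otherwise. Then $\mathcal R$ is a half-line. If (II) held, (4.1) would give $2t_k\eta_k/\xi_k\to1$ and
$$\sigma\dot\xi_k\ge t_k\eta_k^2/\xi_k^2\sim1/(4k).$$
This contradicts boundedness. So (I) holds although $\mathcal S\ne\emptyset$.

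**Example 4.3** (The sequence in (II) need not converge). Let
$$\psi(\xi,\eta)=\iota_{[-1,1]}(\xi)+\sum_{j\ge1}10^{-j}\max\{0,\ \eta-4^{-j}(2+(-1)^j\xi)\}.$$
Then $\mathcal S=[-1,1]\times\{0\}\times\{1\}$ and $\mathcal R=\{0\}$, so (II) holds. By (4.1), there are numbers $s_j\in[0,1]$, depending on $k$, and $\nu_k\in N_{[-1,1]}(\xi_k)$ such that
$$\sum_j10^{-j}s_j\sim\frac1k,\qquad\sigma\dot\xi_k=t_k\sum_j(-1)^j40^{-j}s_j-\nu_k .$$
Here $s_j$ is a subgradient of $\max\{0,\cdot\}$ in the $j$th term. The thresholds $4^{-j}(2+(-1)^j\xi_k)$ decrease strictly in $j$. Hence $s_j>0$ implies $s_i=1$ for all $i>j$.

Let $n$ be large and $2\cdot10^n\le k\le3\cdot10^n$. Then $\sum_j10^{n-j}s_j\in[0.3,0.6]$. This forces $s_j=0$ for $j<n$ and $s_n\ge0.3-\frac19$. If $\xi_k\ne(-1)^n$, then $(-1)^n\nu_k\le0$, and so
$$(-1)^n\sigma\dot\xi_k\ge t_k\,40^{-n}\big(0.3-\tfrac19-\tfrac1{39}\big)\ge4^{-n}/10 .$$
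Since $|\xi_k|\le1$, this cannot hold for $10^n$ consecutive indices when $n$ is large. Thus $\xi_k$ takes each of the values $1$ and $-1$ infinitely often.

## 5. Conclusion

The EA-type algorithm of [1] remains valid when its constraints conflict or admit no multipliers. Unless its estimates diverge in norm, they approach the global minimizers of the LiGME cost among the points of least violation, with an $O(1/k)$ excess squared violation. When the least violation is attained, divergence is excluded if the cone $\mathcal R$ is a subspace. Convergence to a single point can fail in general. It holds when the solution is unique or multipliers exist, and it is linear for polyhedral least squares models.

## References

[1] W. Yata and I. Yamada, "Imposing early and asymptotic constraints on LiGME with application to bivariate nonconvex enhancement of fused lasso models," arXiv:2309.14082.

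[2] J. Abe, M. Yamagishi, and I. Yamada, "Linearly involved generalized Moreau enhanced models and their proximal splitting algorithm under overall convexity condition," *Inverse Problems*, vol. 36, 035012, 2020.

[3] I. Selesnick, "Sparse regularization via convex analysis," *IEEE Trans. Signal Process.*, vol. 65, pp. 4481–4494, 2017.

[4] W. Yata, M. Yamagishi, and I. Yamada, "A constrained LiGME model and its proximal splitting algorithm under overall convexity condition," *J. Appl. Numer. Optim.*, vol. 4, pp. 245–271, 2022.

[5] D. Kitahara, R. Kato, H. Kuroda, and A. Hirabayashi, "Multi-contrast CSMRI using common edge structures with LiGME model," in *Proc. EUSIPCO*, 2021, pp. 2119–2123.

[6] W. Yata, K. Kume, and I. Yamada, "A linearly involved generalized Moreau enhanced model with non-quadratic smooth convex data fidelity functions," arXiv:2509.03258.

[7] P. L. Combettes and P. Bondon, "Hard-constrained inconsistent signal feasibility problems," *IEEE Trans. Signal Process.*, vol. 47, pp. 2460–2468, 1999.

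[8] I. Yamada, N. Ogura, Y. Yamashita, and K. Sakaniwa, "Quadratic optimization of fixed points of nonexpansive mappings in Hilbert space," *Numer. Funct. Anal. Optim.*, vol. 19, pp. 165–190, 1998.

[9] R. Andrews, J. Carpentier, and A. Taylor, "Augmented Lagrangian methods for infeasible convex optimization problems and diverging proximal-point algorithms," arXiv:2506.22428.

[10] H. H. Bauschke and W. M. Moursi, "On the Douglas–Rachford algorithm for solving possibly inconsistent optimization problems," arXiv:2106.11547.

[11] D. Applegate, M. Díaz, H. Lu, and M. Lubin, "Infeasibility detection with primal-dual hybrid gradient for large-scale linear programming," arXiv:2102.04592.

[12] H. Lu and J. Yang, "Restarted Halpern PDHG for linear programming," arXiv:2407.16144.

[13] T. Jiang, W. M. Moursi, and S. A. Vavasis, "Range of the displacement operator of PDHG with applications to quadratic and conic programming," arXiv:2309.15009.

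[14] H. H. Bauschke and P. L. Combettes, *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*, 2nd ed., Springer, 2017.

[15] J.-B. Baillon, R. E. Bruck, and S. Reich, "On the asymptotic behavior of nonexpansive mappings and semigroups in Banach spaces," *Houston J. Math.*, vol. 4, pp. 1–9, 1978.

[16] R. T. Rockafellar and R. J.-B. Wets, *Variational Analysis*, Springer, 1998.

[17] L. Condat, "A primal-dual splitting method for convex optimization involving Lipschitzian, proximable and linear composite terms," *J. Optim. Theory Appl.*, vol. 158, pp. 460–479, 2013.

[18] B. C. Vũ, "A splitting algorithm for dual monotone inclusions involving cocoercive operators," *Adv. Comput. Math.*, vol. 38, pp. 667–681, 2013.

[19] A. J. Hoffman, "On approximate solutions of systems of linear inequalities," *J. Res. Nat. Bur. Standards*, vol. 49, pp. 263–265, 1952.

[20] J. Bochnak, M. Coste, and M.-F. Roy, *Real Algebraic Geometry*, Springer, 1998.
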